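# A SUBCUBIC PROXIMAL ALGORITHM FOR GENERALIZED GRAPH LAPLACIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a generalized graph Laplacian (GGL) is a standard way to infer a weighted graph from data. Deng and So showed that a proximal point algorithm solves this problem at a linear rate, but they bounded neither the rate nor the cost of an iteration. In this paper, we give a randomized proximal algorithm with an explicit doubly exponential error bound and a subcubic total cost. On $n$ vertices it reaches accuracy $\epsilon$ in $\tilde O(\gamma^{-1}n^{\omega}(n^{1/3}+\log(1/\epsilon)))$ arithmetic operations. Here $\omega$ is an exponent of matrix multiplication and $1-\gamma$ is the largest soft-thresholded correlation. Nothing is assumed about the graph or the solution. We also show that matrix multiplication reduces to the GGL problem.

**Index Terms:** Graph learning, generalized graph Laplacian, proximal point, block coordinate descent, fast matrix multiplication

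## 1. INTRODUCTION

A weighted graph records which variables of a data set interact and how strongly. In many tasks of signal processing and statistics, the graph is unknown and has to be estimated from samples. When the interactions are nonnegative, a natural estimate is a Gaussian precision matrix with nonpositive off-diagonal entries, which is called a *generalized graph Laplacian* (GGL).

Let $n\ge2$, let $C\in\mathbb S^n$ be a data matrix with positive diagonal, let $A$ be a symmetric 0–1 connectivity matrix, and let $\alpha\ge0$. Denote by $\mathcal Q(A)$ the set of $X\succ0$ whose off-diagonal entries are nonpositive and vanish wherever $A_{ij}=0$. The GGL problem is

$$\min_{X\in\mathcal Q(A)}\ \operatorname{tr}(CX)-\log\det X+\alpha\sum_{i\ne j}|X_{ij}|.\tag{O}$$

Without the structural constraints, (O) becomes sparse inverse covariance estimation. For that problem, QUIC [9] computes proximal Newton steps by coordinate descent. Such steps are known to converge quadratically near the solution [20], and they can be globalized by a homotopy [21]. These guarantees count Newton steps, each of which is itself an optimization problem in about $n^2$ variables.

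Several methods have been designed for (O). Block coordinate descent [7, 17] takes $O(n^4)$ operations per cycle, as noted in [3]. Deng and So [5] combined soft-thresholding with a proximal point algorithm (PPA). Their main theorem [5, Thm. 3] states that the PPA converges linearly, with an unspecified factor and no bound on the inner Newton-CG work. The later projected Newton-like method of Cai et al. [3] takes $O(n^3)$ operations per iteration. Its linear rate is asymptotic, depends on the instance, and assumes strict complementarity. Wang et al. [22] split the problem at the bridges of the thresholded graph, if there are any. We know of no published subcubic bound for solving (O) to high accuracy on general graphs.

We strengthen the guarantee of [5, Thm. 3] by means of a different proximal algorithm, and we make two contributions.

1) We solve box-constrained quadratic programs with Hessian $H\otimes H$ in nearly matrix multiplication time when the *average* eigenvalue of $H$ is comparable to the smallest one. For fixed $\gamma$, every Newton subproblem that we meet has this property.

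2) We construct a proximal path that reaches the solution in $O(n^{1/3})$ Newton steps. After $k$ further steps the error is at most $10^{-2^k}$.

For a sample correlation matrix and a fixed $\alpha>0$, the total cost is therefore
$$O\big(n^{2.59}+n^{2.26}\log(1/\epsilon)\big)$$
operations, given the recent bound $9/4$ on the matrix multiplication exponent [12, 13]. The earlier bound $2.372$ already makes the cost subcubic.

All proofs are collected in the appendix.

## 2. SOFT-THRESHOLDING AND CONDITIONING

We threshold the data as in [5] and normalize them by setting

$$R_{ii}=1,\qquad R_{ij}=\frac{A_{ij}\max\{C_{ij}-\alpha,0\}}{\sqrt{C_{ii}C_{jj}}}\quad(i\ne j),\qquad \gamma=1-\max_{i\ne j}R_{ij}.$$

We assume $\gamma>0$. This is necessary for a solution to exist: if $R_{ij}\ge1$, the normalized objective is unbounded below along $(e_i-e_j)(e_i-e_j)^T$. If $C\succeq0$, then $\gamma\ge\min\{1,\alpha/\max_iC_{ii}\}$.

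Let $E=\{(i,j):i\ne j,\ R_{ij}>0\}$. Let $\mathcal K$ be the cone of symmetric matrices whose off-diagonal entries are nonpositive on $E$ and zero elsewhere. Consider

$$\min_{X\in\mathcal K,\ X\succ0}\ f(X)=\langle R,X\rangle-\log\det X.\tag{P}$$

The next lemma collects known facts. The trace inequality is of the kind used for statistical purposes in [18], and the last assertion is [5, Thm. 1].

**Lemma 1.** *If $X\in\mathcal K$ and $X\succ0$, then $X^{-1}$ is entrywise nonnegative and*
$$X\preceq2\operatorname{Diag}(X),\qquad\gamma\operatorname{tr}X\le\langle R,X\rangle.$$
*Problem (P) has a unique solution $X^*$, which satisfies $\langle R,X^*\rangle=n$. The solution of (O) is $\operatorname{Diag}(C)^{-1/2}X^*\operatorname{Diag}(C)^{-1/2}$.*

Thus $\gamma$ bounds the average diagonal entry of $X^*$. It bounds neither the largest one nor the condition number. For example, let $E$ be a star centered at vertex 1, with $R_{1j}=1/2$. Then $\gamma=1/2$, while $X^*_{11}=(n+2)/3$ and $X^*$ has condition number of order $n^2$.

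We measure errors by the affine-invariant distance
$$d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F,$$
which is a metric on positive definite matrices [1, Ch. 6]. It is unchanged by the scaling in Lemma 1, and $d(X,Y)\le\epsilon$ implies $e^{-\epsilon}Y\preceq X\preceq e^{\epsilon}Y$.

## 3. PROXIMAL PATH ALGORITHM

We count exact arithmetic operations, comparisons, square roots and draws of random integers. Fix $\omega\in[13/6,3]$ such that $n\times n$ matrices can be multiplied, and hence positive definite matrices inverted, in $O(n^\omega)$ operations. Every $\omega\in(9/4,3]$ qualifies [12, 13]. Implied constants depend only on $\omega$.

For $H\succ0$ and a square matrix $Z$, we write $\|Z\|_H^2=\langle Z,HZH\rangle$. A *box* is a set of matrices, not necessarily symmetric, in which each entry ranges over its own nonempty closed interval.

Given a center $X_c\in\mathcal K$ with $X_c\succ0$, define for $\theta\in[0,1]$

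$$R_\theta=(1-\theta)X_c^{-1}+\theta R,\qquad X(\theta)=\operatorname*{argmin}_{X\in\mathcal K,\ X\succ0}\ \langle R_\theta,X\rangle-\log\det X.\tag{1}$$

Then $X(0)=X_c$ and $X(1)=X^*$. In between, $X(\theta)$ is the proximal point of $X_c$ for (P), taken in the log-determinant Bregman divergence with step size $\theta/(1-\theta)$.

We first choose a center that makes this path short. Put $\zeta=n^{-1/3}$ and $m=\lceil(\gamma\zeta)^{-1/2}\rceil$. Let $\mathcal V$ be the list of all vectors $e_i$ and all vectors $e_i-(l/m)e_j$ with $(i,j)\in E$ and $1\le l\le m$. Rescale each $a\in\mathcal V$ so that $a^TRa=1$, which is possible because $R_{ij}<1$. With $w^0_a=n/|\mathcal V|$ and $T=\lceil2\zeta^{-1}\log(nm)\rceil$, set

$$M_t=\sum_{a\in\mathcal V}w^t_a\,aa^T,\qquad w_a^{t+1}=w_a^t\,a^TM_t^{-1}a,\qquad X_c=\frac1T\sum_{t=0}^{T-1}M_t.\tag{2}$$

This is the multiplicative algorithm of optimal design [16], with the averaging of Cohen et al. [4].

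**Lemma 2.** *The matrix $X_c\succ0$ lies in $\mathcal K$ and satisfies*
$$\langle R,X_c\rangle=n,\qquad(X_c^{-1})_{ii}\le2,\qquad\langle X_c^{-1},X^*\rangle\le n+2n^{2/3}.$$
*It is computed in $O(\gamma^{-1/2}n^{\omega+1/3}\log(n/\gamma))$ operations.*

To follow the path, we use the proximal Newton step

$$\Delta(X,\theta)=\operatorname*{argmin}_{Z:\ X+Z\in\mathcal K}\ \langle R_\theta-X^{-1},Z\rangle+\tfrac12\|Z\|_{X^{-1}}^2.\tag{3}$$

The main difficulty is to solve (3) quickly. If we restrict a quadratic program with a Kronecker Hessian to a subset of rows and a subset of columns, we get a smaller program of the same form. Algorithm 1 applies this restriction recursively, with the constant $r=\lceil16^{1/(\omega-2)}\rceil$.

---

**Algorithm 1** $\mathrm{HALVE}(K,K',G,B)$

1. **Input:** $N\times N$ matrices $K,K',G$, with $N$ a power of $r$, and a box $B\ni0$. The objective is $q(Z)=\langle G,Z\rangle+\frac12\langle Z,KZK'\rangle$.
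2. If $N=1$, return the minimizer of $q$ over $B$. Otherwise set $Z=0$.
3. Repeat $8r^2$ times:
   - Draw independent uniformly random sets $I,J\subset\{1,\dots,N\}$ of size $N/r$.
   - Add $\mathrm{HALVE}\big(K_{II},K'_{JJ},(G+KZK')_{IJ},(B-Z)_{IJ}\big)$ to the block $Z_{IJ}$.
4. Return $Z$.

---

**Lemma 3.** *Suppose that $K,K'\succeq\mathbf I$ have diagonal entries at most 2. Then Algorithm 1 uses $O(N^\omega)$ operations and returns $Z\in B$ with $\mathbb E\,q(Z)\le\frac12\min_Bq$.*

The analysis of one random block uses the expected overapproximation idea of [14]. Rates governed by a trace appear in [10]. Fast matrix multiplication was combined with block descent for linear systems in [6], and a recursion over pairs of index blocks was used for matchings in [8].

By splitting each index with a large diagonal entry into copies, we can replace the diagonal bound by a trace bound.

**Lemma 4.** *Let $K\in\mathbb S^n$ satisfy $K\succeq\mathbf I$ and $\operatorname{tr}K\le2n$. Let $\hat z$ minimize $q(Z)=\langle G,Z\rangle+\frac12\|Z\|_K^2$ over a box $B$. Given $z\in B$ and $\eta\in(0,1)$, we can compute in $O(n^\omega\log(n/\eta))$ operations a point $z'\in B$ with*
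$$\mathbb E\,q(z')-q(\hat z)\le\tfrac\eta2\|z-\hat z\|_K^2.$$

Using Lemma 4 inside an inexact accelerated scheme [11, 15] gives the solver for (3).

**Lemma 5.** *Let $X\in\mathcal K$, $X\succ0$, $\eta,\beta'\in(0,1)$ and $\kappa=\frac2n\sum_iX_{ii}(X^{-1})_{ii}$. There is a procedure $\mathrm{NEWTON}(X,\theta,\eta)$ that returns $Z$ with $X+Z\in\mathcal K$ in*
$$O\big(\kappa n^\omega\log(\kappa n)\log(\kappa n/(\eta\beta'))\big)$$
*operations. With probability at least $1-\beta'$,*
$$\|Z-\Delta(X,\theta)\|_{X^{-1}}\le\eta\|\Delta(X,\theta)\|_{X^{-1}}.\tag{4}$$

Algorithm 2 is the complete method. It has the three-stage form of [21], and it selects the values of $\theta$ by bisection.

---

**Algorithm 2** Proximal path algorithm

1. **Input:** $R$ and $\beta\in(0,1)$. The $i$-th call of NEWTON uses $\beta'=\beta/(2i^2)$.
2. Compute $X_c$ by (2) and set $X=X_c$.
3. Run $\mathrm{FOLLOW}(0,1)$, where $\mathrm{FOLLOW}(a,b)$ updates the current $X$ as follows:
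   - Compute $Z=\mathrm{NEWTON}(X,b,1/100)$.
   - If $\|Z\|_{X^{-1}}\le1/10$, *accept* and replace $X$ by $X+Z$.
   - Otherwise *reject*, and run $\mathrm{FOLLOW}(a,\frac{a+b}2)$ and then $\mathrm{FOLLOW}(\frac{a+b}2,b)$.
4. Set $X^0=X$. For $k=0,1,\dots$, put $\epsilon_k=\frac15\,10^{-2^k}$ and
$$X^{k+1}=X^k+\mathrm{NEWTON}(X^k,1,\epsilon_k).$$

---

## 4. CONVERGENCE ANALYSIS

We now state the rate of Algorithm 2 and its total cost, including all inner iterations.

**Theorem 1.** *With probability at least $1-\beta$, Step 3 of Algorithm 2 makes at most $181n^{1/3}$ calls of NEWTON, every $X^k$ is feasible for (P), and*
$$d(X^k,X^*)\le10^{-2^k}\qquad\text{for all }k\ge0.$$

**Theorem 2.** *On the event of Theorem 1, for every $\epsilon\in(0,1)$, Algorithm 2 produces a feasible $X$ with $d(X,X^*)\le\epsilon$ within*
$$O\Big(\frac{n^\omega}{\gamma}\Big(n^{1/3}+\log\frac1\epsilon\Big)\log^2\frac n{\gamma\beta}\Big)$$
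*operations. This $X$ also satisfies $f(X)-f(X^*)\le3n^2\epsilon/\gamma$.*

The bounds in Theorem 1 do not depend on the data. Theorem 2 depends on the data only through $\gamma$, which can be read off the input. Neither theorem needs strict complementarity.

## 5. COMPARISON WITH MATRIX MULTIPLICATION

For fixed $\gamma$, each further digit of accuracy in Theorem 2 costs polylogarithmically many matrix products. The following reduction shows that the cost of a matrix product cannot be avoided.

**Theorem 3.** *Let $U,V\in[0,1]^{n\times n}$ and $\xi\in(0,1)$. The product $UV$ can be recovered to entrywise error $\xi$ by solving one instance of (O) and performing $O(n^2)$ further operations. The instance has order $3n$ and $\gamma\ge1/2$, and accuracy $\epsilon=(\xi/2700n^3)^3$ in the distance $d$ suffices.*

Hence, for fixed $\gamma\le1/2$ and inverse polynomial accuracy, the exponent in Theorem 2 cannot be lowered by more than $1/3$ without a faster method for approximate, and in particular Boolean, matrix multiplication.

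## 6. CONCLUSION

We have shown that the GGL problem with a fixed correlation margin can be solved to high accuracy in subcubic time, on every graph and at every condition number. The result concerns exact arithmetic. Its constants are large, and we make no claim about practical speed. It remains open whether the $n^{1/3}$ factor in the cost of the first two stages can be removed.

## APPENDIX: PROOFS

### A. Proof of Lemma 1

Write $X=D-N$ with $D=\operatorname{Diag}(X)$ and $N\ge0$ entrywise. For $x\ne0$,
$$|x^TNx|\le|x|^TN|x|<x^TDx.$$
Hence $X\preceq2D$, and the series $X^{-1}=\sum_{k\ge0}(D^{-1}N)^kD^{-1}$ converges and is nonnegative. Taking $x=\mathbf 1$ gives
$$\langle R,X\rangle\ge\operatorname{tr}X-(1-\gamma)\mathbf 1^TN\mathbf 1\ge\gamma\operatorname{tr}X.$$
It follows that the strictly convex objectives in (P) and (1) have compact sublevel sets, so their minimizers exist and are unique. Optimality under the scaling $X\mapsto tX$ gives $\langle R,X^*\rangle=n$.

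After normalization, (O) differs from (P) only by allowing further nonpositive entries $X_{ij}$, whose linear coefficients $c_{ij}$ are nonpositive. The corresponding gradient entries at $X^*$ are $c_{ij}-((X^*)^{-1})_{ij}\le0$. Thus $X^*$ also satisfies the optimality conditions of the larger problem. ∎

### B. Proof of Lemma 2

Each $aa^T$ lies in $\mathcal K$, and all weights are positive, so $M_t\in\mathcal K$ and $M_t\succ0$. We have $\sum_aw_a^{t+1}=\operatorname{tr}(M_t^{-1}M_t)=n$, which gives $\langle R,X_c\rangle=n$. Also $w_a^{t+1}\le1$, since $w_a^taa^T\preceq M_t$.

We next repeat the telescoping argument of [4]. The function $1/(a^TM^{-1}a)=\min\{x^TMx:a^Tx=1\}$ is concave in $M$. Together with the AM–GM inequality, this yields

$$a^TX_c^{-1}a\le\prod_{t<T}(a^TM_t^{-1}a)^{1/T}=(w_a^T/w_a^0)^{1/T}\le(nm)^{1/T}\le1+\zeta.\tag{5}$$

Here we used $|\mathcal V|\le n^2m$. Taking $a=e_i$ proves the diagonal bound.

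Let $v=(X^*)^{-1}\mathbf 1$, which is positive. Orient each edge $\{i,j\}$ so that $\tau_{ij}=v_i/v_j\le1$, and put $c_{ij}=|X^*_{ij}|/\tau_{ij}$. We have the factor-width-two decomposition (cf. [2])
$$X^*=\sum_{\text{edges}}c_{ij}(e_i-\tau_{ij}e_j)(e_i-\tau_{ij}e_j)^T+\sum_iv_i^{-1}e_ie_i^T.$$
Indeed, the two sides agree off the diagonal and both map $v$ to $\mathbf 1$. In particular $\sum c_{ij}\le\operatorname{tr}X^*\le n/\gamma$.

Round each $\tau_{ij}$ at random to an adjacent multiple of $1/m$, preserving its mean, and let $Y$ be the expectation of the resulting sum. Each rounding has variance at most $1/(4m^2)$. So $Y-X^*$ is a nonnegative diagonal matrix of trace at most $n/(4\gamma m^2)\le\zeta n/4$. Since $Y$ is a nonnegative combination of the matrices $aa^T$ with $a\in\mathcal V$, (5) gives
$$\langle X_c^{-1},X^*\rangle\le\langle X_c^{-1},Y\rangle\le(1+\zeta)\langle R,Y\rangle\le(1+\zeta)(1+\zeta/4)n\le n+2n^{2/3}.$$

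Every $a$ has at most two nonzero entries. One iteration of (2) therefore costs $O(n^\omega+n^2m)$, which is $O(\gamma^{-1/2}n^\omega)$ because $\omega\ge13/6$. ∎

### C. Proof of Lemma 3

Here and below, we use that $\langle W,KWK'\rangle$ is monotone in each of $K,K'\succeq0$.

We argue by induction on $N$. For $N=1$ the claim holds since $\min_Bq\le0$. The hypotheses pass to principal submatrices, so they hold in every recursive call.

Let $p=1/r$, and let $P,Q$ be the diagonal 0–1 matrices of $I,J$. Two distinct indices both lie in $I$ with some probability $p'\le p$. Since $\operatorname{Diag}(K)\preceq2\mathbf I\preceq2K$,
$$\mathbb E[PKP]=(p-p')\operatorname{Diag}(K)+p'K\preceq2pK.$$
Likewise $\mathbb E[QK'Q]\preceq2pK'$.

Condition on the current $Z$. Let $Z^*$ minimize $q$ over $B$, and put $W=Z^*-Z$. The matrix $U=\frac14PWQ$ is supported on $I\times J$, and $Z+U\in B$ because $B$ is a box. By the independence of $I$ and $J$,
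$$\begin{aligned}\mathbb E[q(Z+U)-q(Z)]&=\tfrac{p^2}4\langle\nabla q(Z),W\rangle+\tfrac1{32}\big\langle W,\mathbb E[PKP]\,W\,\mathbb E[QK'Q]\big\rangle\\&\le\tfrac{p^2}4\Big(\langle\nabla q(Z),W\rangle+\tfrac12\langle W,KWK'\rangle\Big)\\&=-\tfrac{p^2}4\big(q(Z)-q(Z^*)\big).\end{aligned}$$

The objective of the recursive call is exactly the change of $q$ under an update of the block $I\times J$. By induction, the call achieves in expectation at least half of the best possible decrease. Each repetition thus multiplies the expected gap by at most $1-1/(8r^2)$. After $8r^2$ repetitions the factor is at most $1/e<1/2$, which proves the claim since $q(0)=0$.

The cost obeys $t(N)\le8r^2\,t(N/r)+O(N^\omega)$. Since $8r^{2-\omega}\le1/2$, we get $t(N)=O(N^\omega)$. ∎

### D. Proof of Lemma 4

We first show how to halve the expected gap at any point of $B$ in $O(n^\omega)$ operations. After a translation, we may assume that the point is $0$.

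Make $k_i=\lceil K_{ii}\rceil$ copies of each index $i$, giving $N\le3n$ copies in total. Define $S\in\mathbb R^{N\times n}$ by $S_{ai}=k_i^{-1/2}$ if $a$ is a copy of $i$, and $S_{ai}=0$ otherwise. Then $S^TS=\mathbf I$. Put
$$\tilde K=SKS^T+\mathbf I-SS^T,\qquad\tilde q(\tilde Z)=\langle SGS^T,\tilde Z\rangle+\tfrac12\|\tilde Z\|_{\tilde K}^2.$$
We have $\tilde K\succeq\mathbf I$ and $\tilde K_{aa}\le K_{ii}/k_i+1\le2$. For copies $a,b$ of $i,j$, let $\tilde B_{ab}$ be the interval $B_{ij}/\sqrt{k_ik_j}$. The two programs are equivalent:

- If $Z\in B$, then $SZS^T\in\tilde B$. Also $\tilde q(SZS^T)=q(Z)$, since $S^T\tilde KS=K$.
- If $\tilde Z\in\tilde B$, then $(S^T\tilde ZS)_{ij}$ is an average of points of $B_{ij}$, so $S^T\tilde ZS\in B$. Also $q(S^T\tilde ZS)\le\tilde q(\tilde Z)$, since $SKS^T\preceq\tilde K$.

Pad the lifted program to a size that is a power of $r$, using an identity block in $\tilde K$ and intervals $\{0\}$. Lemma 3 now halves the expected gap.

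Next, let $\Lambda=(\operatorname{tr}K)^2$, and let $z^+$ be the entrywise projection of $z-\nabla q(z)/\Lambda$ onto $B$. Since $\|\cdot\|_F^2\le\|\cdot\|_K^2\le\Lambda\|\cdot\|_F^2$,

$$q(z^+)\le q(z)+\langle\nabla q(z),\hat z-z\rangle+\tfrac\Lambda2\|\hat z-z\|_F^2\le q(\hat z)+\tfrac\Lambda2\|z-\hat z\|_K^2.\tag{6}$$

Starting at $z^+$, we halve the expected gap $\lceil\log_2(4n^2/\eta)\rceil$ times. ∎

### E. Proof of Lemma 5

*Scaling.* Drop the symmetry constraint in (3), so that the feasible set becomes a box. The program is strictly convex and invariant under transposition, so its minimizer does not change. Symmetrizing an approximate solution preserves feasibility and does not increase its error.

Substitute $Z=DuD$ with $D=(2\operatorname{Diag}X)^{1/2}$, and put $H=DX^{-1}D$. Then $\|Z\|_{X^{-1}}=\|u\|_H$ and $\operatorname{tr}H=\kappa n$. Lemma 1 gives $H\succeq\mathbf I$. We must minimize a function $q(u)=\langle G,u\rangle+\frac12\|u\|_H^2$ over a box $B\ni0$. Denote its minimizer by $x^*$ and its minimum by $q^*$.

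*Iteration.* Let $P=H+\kappa\mathbf I$ and $\rho=1/(1+\kappa)$, so that $\rho P\preceq H\preceq P$. Write $|u|^2=\frac{\rho^2}2\|u\|_P^2$. Then $|u|^2\le\frac12\|u\|_H^2$. Given $x,z\in B$, set
$$y=\frac{x+\rho z}{1+\rho},\qquad w=(1-\rho)z+\rho y,$$
$$\ell(u)=q(y)+\langle\nabla q(y),u-y\rangle,\qquad\varphi(u)=\ell(u)+\tfrac\rho2\|u-w\|_P^2.$$

Let $\hat z$ minimize $\varphi$ over $B$. The matrix $P/\kappa\succeq\mathbf I$ has trace $2n$, so Lemma 4 applies to a multiple of $\varphi$. With accuracy $\eta_0=\rho^2/100$, it gives $z'\in B$ such that $e=\rho(\varphi(z')-\varphi(\hat z))$ satisfies
$$\mathbb E\,e\le\eta_0|z-\hat z|^2.$$
Strong convexity also gives $|z'-\hat z|^2\le e$. The next pair is $(x',z')$, where $x'=(1-\rho)x+\rho z'$.

*Contraction.* Let $V=q(x)-q^*+|z-x^*|^2$, and let $V'$ be the same quantity for $(x',z')$. For every $u$ we have $(1-\rho)x+\rho u-y=\rho(u-w)$. Since $H\preceq P$ and $\ell\le q$,

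$$q((1-\rho)x+\rho u)\le(1-\rho)q(x)+\rho\varphi(u).\tag{7}$$

Taking $u=\hat z$ shows that $g=(1-\rho)q(x)+\rho\varphi(\hat z)-q^*$ is nonnegative. By the strong convexity of $\varphi$ and $q$, and the convexity of $|\cdot|^2$,
$$\begin{aligned}\rho\varphi(\hat z)+|\hat z-x^*|^2&\le\rho\varphi(x^*)\\&\le\rho q^*-\rho|x^*-y|^2+|x^*-w|^2\\&\le\rho q^*+(1-\rho)|z-x^*|^2.\end{aligned}$$
Hence $g+|\hat z-x^*|^2\le(1-\rho)V$. In particular $|\hat z-x^*|^2\le V$ and $|z-\hat z|^2\le4V$. Now (7) with $u=z'$ gives
$$V'\le g+e+(|\hat z-x^*|+\sqrt e)^2\le(1-\rho)V+2e+2\sqrt{eV}.$$
By Jensen's inequality, conditionally on $(x,z)$,
$$\mathbb E\,V'\le(1-\rho+8\eta_0+4\sqrt{\eta_0})V\le(1-\rho/2)V.$$

*Cost.* Start with $x=z$ equal to one projected gradient step from $0$. Inequality (6), with $H$ in place of $K$, gives $V\le2(q(x)-q^*)\le(\kappa n)^2\|x^*\|_H^2$. We always have $\|x-x^*\|_H^2\le2V$. So $O(\kappa\log(\kappa n/(\eta\beta')))$ iterations give
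$$\mathbb E\|x-x^*\|_H^2\le\beta'\eta^2\|x^*\|_H^2,$$
and Markov's inequality gives (4). Each iteration costs $O(n^\omega\log(\kappa n))$. ∎

### F. Proof of Theorem 1

Define $\mathcal D(X,Y)=\langle X^{-1}-Y^{-1},Y-X\rangle$. If $X^{-1}Y$ has eigenvalues $e^{t_i}$, then $d^2=\sum t_i^2$ and $\mathcal D=\sum2(\cosh t_i-1)$. Hence

$$d^2\le\mathcal D,\qquad\text{and}\qquad\mathcal D\le1.01\,d^2\quad\text{if }d\le0.1.\tag{8}$$

We also have $d(X,Y)\le s/(1-s)$ whenever $s=\|Y-X\|_{X^{-1}}<1$. If $\|Z\|_{X^{-1}}\le0.1$, then $X+Z\succeq0.9X$, and therefore

$$\|X+Z-Y\|_{X^{-1}}\le u\le0.1\quad\Longrightarrow\quad d(X+Z,Y)\le\frac u{0.9-u}\le1.25u.\tag{9}$$

*Step 1: the path.* The optimality condition for (1) is

$$\langle R_\theta-X(\theta)^{-1},Y-X(\theta)\rangle\ge0\qquad\text{for all }Y\in\mathcal K.\tag{10}$$

Since $\mathcal K$ is a cone with free diagonal, we get $\langle R_\theta,X(\theta)\rangle=n$ and $(X(\theta)^{-1})_{ii}=(R_\theta)_{ii}\le2$.

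Put $h(\theta)=\langle X_c^{-1}-R,X(\theta)\rangle$. Lemma 2 gives $h(0)=0$ and $h(1)\le2n^{2/3}$. For $a<b$, add (10) at $\theta=a$, $Y=X(b)$ to (10) at $\theta=b$, $Y=X(a)$. This gives

$$\mathcal D(X(a),X(b))\le(b-a)(h(b)-h(a)).\tag{11}$$

Thus $h\ge0$, so $\langle R,X(\theta)\rangle=n-(1-\theta)h(\theta)\le n$. By Lemma 1, $\operatorname{tr}X(\theta)\le n/\gamma$. Consequently the parameter $\kappa$ of Lemma 5 satisfies

$$\kappa\le4e^{0.04}/\gamma\le5/\gamma\qquad\text{whenever }d(X,X(\theta))\le0.02\text{ for some }\theta.\tag{12}$$

*Step 2: one exact Newton step.* Let $X\in\mathcal K$ with $X\succ0$. Write $\Delta=\Delta(X,\theta)$, $\delta=\|\Delta\|_{X^{-1}}$ and $\mathcal D=\mathcal D(X,X(\theta))$. We claim that

$$\|X+\Delta-X(\theta)\|_{X^{-1}}\le\mathcal D,\qquad|\delta^2-\mathcal D|\le\delta\mathcal D.\tag{13}$$

Put $F=X^{-1/2}\Delta X^{-1/2}$ and $Y=X^{-1/2}X(\theta)X^{-1/2}$, and let $U=Y-\mathbf I$ and $V=\mathbf I-Y^{-1}$. Test the optimality condition of (3) at $X(\theta)-X$, test (10) at $X+\Delta$, and add. The result is

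$$\langle F-V,F-U\rangle\le0.\tag{14}$$

The matrix $U-V=Y+Y^{-1}-2\mathbf I$ is positive semidefinite, with trace $\mathcal D=\langle U,V\rangle$. So (14) gives $\|F-U\|_F\le\|U-V\|_F\le\mathcal D$, which is the first claim. Expanding (14) also gives
$$\delta^2+\mathcal D\le\delta\|U+V\|_F\le\delta\sqrt{\mathcal D^2+4\mathcal D}.$$
Squaring yields $(\delta^2-\mathcal D)^2\le\delta^2\mathcal D^2$, which is the second claim.

*Step 3: following the path.* The probability that the $i$-th call of NEWTON is the first to violate (4) is at most $\beta/(2i^2)$. These probabilities sum to less than $\beta$, so we may assume that every call satisfies (4).

We show that $\mathrm{FOLLOW}(a,b)$ is always entered with $d(X,X(a))\le0.02$ and left with $d(X,X(b))\le0.02$. The entry condition holds at the first call, so it suffices to check accepted steps.

If the step is accepted, then $\delta\le0.1/0.99<0.102$. By (13), $\mathcal D\le\delta^2/(1-\delta)<0.0116$. Hence
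$$\|X+Z-X(b)\|_{X^{-1}}\le\mathcal D+\delta/100<0.013.$$
The matrix $X+Z$ is feasible, and (9) gives $d(X+Z,X(b))<0.02$.

If the step is rejected, then $\delta>0.1/1.01>0.099$. By (13), $\mathcal D\ge\delta^2/(1+\delta)>0.0089$, so (8) gives $d(X,X(b))>0.09$. By the triangle inequality, $d(X(a),X(b))>0.07$. Then (8) and (11) give
$$h(b)-h(a)\ge\frac1{250(b-a)}.$$

Since $h$ is nondecreasing, at most $\min\{2^l,\,500n^{2/3}2^{-l}\}$ dyadic intervals of length $2^{-l}$ are rejected. Summing over $l\ge0$, there are at most $4\sqrt{500}\,n^{1/3}<90n^{1/3}$ rejections. Each rejection creates two calls, so there are at most $181n^{1/3}$ calls in total. At the end, $d(X^0,X^*)\le0.02=\epsilon_0$.

*Step 4: the final stage.* Suppose that $X^k$ is feasible and $d(X^k,X^*)\le\epsilon_k\le0.02$. By (8) and (13),
$$\mathcal D\le1.01\epsilon_k^2,\qquad\delta\le\mathcal D+\sqrt{\mathcal D}\le1.03\epsilon_k.$$
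The computed step has local norm at most $(1+\epsilon_k)\delta<0.1$, so $X^{k+1}$ is feasible. By (4), (9) and (13),
$$d(X^{k+1},X^*)\le1.25(\mathcal D+\epsilon_k\delta)\le5\epsilon_k^2=\epsilon_{k+1}.$$
The theorem follows by induction. ∎

### G. Proof of Theorem 2

Let $L=\log(n/(\gamma\beta))$. The cost of computing $X_c$ is bounded in Lemma 2. By (12), every call of NEWTON has $\kappa\le5/\gamma$.

By Lemma 5, each call made by FOLLOW costs $O(\gamma^{-1}n^\omega L^2)$, and the call at $X^j$ costs $O(\gamma^{-1}n^\omega L(L+2^j))$. So $X^k$ is obtained within
$$O\big(\gamma^{-1}n^\omega L^2(n^{1/3}+2^k)\big)$$
operations. The least $k\ge0$ with $10^{-2^k}\le\epsilon$ has $2^k=O(1+\log(1/\epsilon))$, which proves the operation count.

Finally, $\|R\|_F\le n$ and $\|X-X^*\|_F\le2\epsilon\|X^*\|_2\le2\epsilon n/\gamma$. Also $|\log\det X-\log\det X^*|\le\sqrt n\,\epsilon$. These three bounds give $f(X)-f(X^*)\le3n^2\epsilon/\gamma$. ∎

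### H. Proof of Theorem 3

Let $N=3n$ and $t=\xi/(100N^3)$, so that $\epsilon=t^3$. Set
$$B=\begin{pmatrix}0&U&0\\U^T&0&V\\0&V^T&0\end{pmatrix},\qquad F=B+\mathbf 1\mathbf 1^T,\qquad C=\mathbf I+tF.$$
Take $\alpha=0$ and allow all edges. The entries of $F$ lie in $[1,2]$. Hence $\gamma\ge1/2$, $\|F\|_2\le2N$, $C\succ0$ and $\|C^{-1}\|_2\le2$.

Since $C^{-1}=\mathbf I-tF+t^2F^2C^{-1}$, its off-diagonal entries are at most $-t+8N^2t^2<0$. So the unconstrained minimizer $C^{-1}$ is feasible and solves (O).

If $d(X,C^{-1})\le t^3$, then $\|X-C^{-1}\|_2\le4t^3$. Expanding one term further gives
$$\|t^{-2}(X-\mathbf I+tF)-F^2\|_2\le16N^3t+4t\le\xi.$$
The matrix $F^2-B^2=B\mathbf 1\mathbf 1^T+\mathbf 1\mathbf 1^TB+N\mathbf 1\mathbf 1^T$ is computed in $O(n^2)$ operations, and the upper right block of $B^2$ is $UV$. ∎
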